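# The price of connectivity in the active module identification problem

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The vertices of an interaction network can be ranked by their posterior probabilities of belonging to an active module. For interpretation one prefers a ranking in which every prefix is connected. Finding the best such ranking is NP-hard, but a more basic question appears to be unstudied: how much accuracy does the connectivity requirement itself cost?

**Results:** For arbitrary vertex weights the cost is unbounded. We show that it is small when the weights are the marginals of a random connected set. Let the module have $m$ vertices in a connected network with $n$ vertices and diameter $D$, and let $\varepsilon^*$ be the smallest expected value of $1-\mathrm{AUC}$ over all rankings. Listing the vertices in order of first appearance in independent samples of the module, with connecting paths where needed, gives expected error at most
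$$(1+\delta)\tfrac{\pi}{2}\,\varepsilon^*+(2+4\delta)\varphi .$$
Here $\varphi\le m/(n-m)$ is the expected false positive rate of the $m$ most probable vertices. We have $\delta=0$ if some vertex is known to be in the module, and $\delta=(D-1)/m$ otherwise. With such a known vertex and an additive term $O(\varphi)$ allowed, the best possible factor is within $10^{-5}$ of $\pi/2$ for directed networks, and lies between $1.32$ and $\pi/2$ for undirected ones.

**Conclusions:** When the module has a known vertex, or is large compared with the diameter, connectivity costs a small constant factor in error plus a term of order $\varphi$. A ranking with this guarantee can be read off the sampled modules.

**Keywords:** Active module, Soft classification, Connectivity preserving ranking, Expanding search, Move-to-front rule

## Background

An active module is a connected part of an interaction network whose genes respond to a biological condition [1, 2]. Alexeev et al. [3] proposed to sample modules from the posterior distribution by Markov chain Monte Carlo (MCMC) and to estimate the probability that each vertex is in the module. Sorting by these probabilities maximizes the expected area under the ROC curve (AUC).

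The top of the sorted list need not be connected. For this reason [3], following [4], considers *connectivity preserving* rankings, in which every prefix induces a connected subgraph. It shows that the optimal connectivity preserving ranking (OCPR) problem is NP-hard and proposes a heuristic.

With the first vertex fixed, OCPR is the unit-length case of the expanding search problem [5]. That problem has an 8-approximation [6] and a $(2e+\epsilon)$-approximation [7], and a recent paper still lists $2e\approx5.44$ as the best known factor [8]. Nested subgraphs that summarize a distribution of routes have also been studied in conformal prediction [9], with coverage of whole routes as the objective and no connectivity constraint.

The approximation algorithms accept arbitrary weights and compete with the best *connected* order. They do not tell us whether that order is a good classifier. They also make no use of the fact that the probabilities in [3] come from a distribution on connected sets. Even the hardness proof in [3] uses weights that no such distribution has: some vertices of positive weight are separated from a vertex of weight one by vertices of weight zero.

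In this study we use this fact to compare connectivity preserving rankings with the best *unconstrained* ranking.

Two ingredients are borrowed. Building a network from sampled scenarios is a standard technique of stochastic optimization [10]. The order of first appearance in independent requests is the stationary order of the move-to-front rule. Chung, Hajela and Seymour [11] proved that for single-item requests this rule costs at most $\pi/2$ times the sorted list, matching an example from [12]. Requests for several items were considered in [13].

What we add is the use of this order to obtain connectivity, the bounds for arbitrarily correlated sets, and lower bounds. The example of [12] concerns one particular rule, whereas our lower bounds hold for every connectivity preserving ranking.

### Formalization of the price of connectivity

Let $G$ be a connected graph with vertex set $V$, order $n$ and diameter $D$. The module $\mathcal M$ is a random connected vertex set with an arbitrary distribution. Unless stated otherwise, it has a fixed order $m<n$. Put $p_v=P(v\in\mathcal M)$ and $p(U)=\sum_{v\in U}p_v$.

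The module is *seeded* if $p_r=1$ for some vertex $r$. We set
$$\delta=0\ \text{ for a seeded module},\qquad \delta=\frac{D-1}{m}\ \text{ otherwise}.$$

For seeded modules we also allow directed networks. There a set is called connected if it contains $r$ and each of its vertices can be reached from $r$ within the set.

The main example is the posterior of the beta-uniform mixture (BUM) model [2, 3]. Given $p$-values $w_v$ and a shape parameter $0<a<1$, it assigns to a connected $m$-set $S$ a probability proportional to $\prod_{v\in S}w_v^{a-1}$. Zero $p$-values are understood as a limit: the posterior is restricted to the sets that contain all such vertices.

A ranking is a bijection $\sigma:V\to\{1,\dots,n\}$. Define
$$C(\sigma)=\sum_v\sigma(v)p_v,\qquad L(\sigma)=C(\sigma)-\frac{m(m+1)}2,\qquad \varepsilon(\sigma)=\frac{L(\sigma)}{m(n-m)} .$$
Thus $L(\sigma)$ is the expected number of pairs in which a non-module vertex precedes a module vertex, and the *error* $\varepsilon(\sigma)$ is the expected value of $1-\mathrm{AUC}$ [3, Lemma 1].

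Sorting by decreasing $p_v$ gives the minimal values $C^*$, $L^*$ and $\varepsilon^*$. Let $f$ be the expected number of non-module vertices among the first $m$ vertices of the sorted list, and let $\varphi=f/(n-m)$.

**Problem 1** (Price of connectivity) *For a class of instances, find the infimum of the numbers $c$ with the following property: for some constant $c'$, every instance in the class has a connectivity preserving ranking $\sigma$ with $\varepsilon(\sigma)\le c\,\varepsilon^*+c'\varphi$.*

We call this infimum the *price* of the class. The additive term cannot be omitted, as Example 3 below shows.

## Methods

### First-visit ranking

A union of connected sets with a common vertex is connected. So if we list the vertices of successive samples, a seeded module gives connectivity for free. Without a seed, a connecting path is needed only when a sample misses everything listed so far, and such a sample brings $m$ new vertices.

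---

**Algorithm 1:** First-visit ranking

**Input:** a graph $G$ and independent samples $S_1,S_2,\dots$ of $\mathcal M$

**Output:** a connectivity preserving ranking $\tau$

1. Start with a list $P$ containing one vertex of $S_1$, the seed if there is one.
2. For $t=1,2,\dots$, until every vertex with $p_v>0$ has appeared in a sample:
   - if $S_t\cap P=\varnothing$, append in order the inner vertices of a shortest path from $P$ to $S_t$ (the *connectors*);
   - append the vertices of $S_t\setminus P$ one at a time, keeping $P$ connected.
3. Append the remaining vertices, keeping $P$ connected, and return $P$.

---

All choices left open by the algorithm may be made arbitrarily.

**Theorem 1** *For every random connected module of order $m$,*
$$\mathbb E\,\varepsilon(\tau)\le(1+\delta)\frac\pi2\,\varepsilon^*+(2+4\delta)\varphi,$$
*and*
$$\varphi\le\min\left\{\frac m{n-m},\ \sqrt{\frac{m\,\varepsilon^*}{n-m}}\right\}.$$
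*If $\mathcal M$ is uniform on a given list of sets, a connectivity preserving ranking that meets the bound can be found deterministically in polynomial time.*

*Proof* See Section S2 in Appendix. □

The theorem applies to the exact posterior. It also applies to the empirical distribution of any list of connected $m$-sets produced by MCMC, whether or not the chain has mixed. In that case all quantities refer to the estimated probabilities, and Algorithm 1 is one pass through the shuffled list.

### Modules of arbitrary order

For the objective $C$ of OCPR there is a bound with no additive term, and the order of the module may vary.

**Theorem 2** *For every random connected module that always has at least $m$ vertices,*
$$\mathbb E\,C(\tau)\le\tfrac53(1+\delta)\,C^* .$$

*Proof* See Section S2 in Appendix. □

For seeded modules that we can sample, this improves the factor $2e+\epsilon$ obtained from [7] to $5/3$, and it does so against the smaller, unconstrained optimum. It makes no claim about expanding search with arbitrary weights.

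## Results and discussion

### Lower bounds on the price

A method that inspects the whole graph could conceivably approach the unconstrained optimum. The next theorem rules this out. It also shows that on directed networks the worst-case factor of Algorithm 1 is optimal to within $10^{-5}$, even among methods with unlimited running time.

**Theorem 3**

1. *The price of seeded modules in directed networks lies between $\pi/2-10^{-5}$ and $\pi/2$.*
2. *The price of seeded modules in undirected networks lies between $(5+3\sqrt2)/7=1.3203\ldots$ and $\pi/2$. The lower bound holds already for BUM posteriors in which two $p$-values are zero and all the others are equal.*

*Proof* The upper bounds follow from Theorem 1. For the lower bounds see Sections S3–S5 in Appendix. □

### The role of the assumptions

Three examples explain the form of Theorem 1.

**Example 1** (arbitrary weights). Join a centre of weight 1 to $k$ tips of weight $1/k$ by disjoint paths, each with $\ell$ inner vertices of weight 0. The weights sum to $m=2$, and $L^*=(k-1)/2$. In a connectivity preserving ranking the $j$-th tip has position at least $j(\ell+1)$ for $j\ge2$. Letting $k\to\infty$ shows that the price is at least $\ell+1$. So it is unbounded if the weights need not come from a connected module.

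**Example 2** (the diameter). Replace each tip by a star on $m\ge2$ vertices, attached at its centre, and let $\mathcal M$ be a uniformly random star. Then $D=2\ell+4$ and $L^*=(k-1)m^2/2$. For $i>m$, the $i$-th listed star vertex has position at least $i(1+\ell/m)$. Letting $k\to\infty$ gives a price of at least $1+(D-4)/(2m)$. So without a seed the linear dependence on $D/m$ is necessary.

**Example 3** (the additive term). Take two stars with $b$ leaves each, and two more vertices adjacent to both centres. Let $\mathcal M$ omit one of these two vertices at random. Then $m=2b+3$ and $L^*=f=1/2$. Every connectivity preserving ranking lists one of the two uncertain vertices before all leaves of one star, so $L\ge b/2$. Hence its error is at least $(1/2-o(1))\varphi$, while $\varepsilon^*=\varphi/m$.

### Comparison with exact and heuristic ranking

The structure that makes the price small does not make exact optimization easy.

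**Proposition 1** *OCPR is NP-hard even when the probabilities are the exact marginals of a seeded BUM posterior with $m=4$.*

The heuristic of [3] works from the end of the ranking. Deleting a vertex $v$ discards $v$ and all but the largest remaining component. The heuristic chooses the $v$ whose discarded set has the smallest mean probability, ranks that set last, and repeats. It performed well in the experiments of [3], but it has no guarantee like Theorem 1.

**Proposition 2** *There are seeded BUM posteriors on graphs of diameter 4, with $n\to\infty$, on which Algorithm 1 has expected error $O(1/n)$ and the heuristic of [3] has error at least $1/10-o(1)$. This holds however the heuristic's ties are resolved into a connectivity preserving ranking.*

*Proof of Propositions 1 and 2* See Section S6 in Appendix. □

## Conclusion

The samples used to estimate vertex probabilities also show how to connect the probable vertices. For a seeded module of fixed order, listing vertices by first appearance multiplies the optimal error by at most $\pi/2$ and adds at most $2\varphi$. For directed networks this factor is optimal to within $10^{-5}$.

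For undirected networks we have not determined the price exactly, and the gap between $1.3203$ and $\pi/2$ remains open. Our results are worst-case guarantees, and we have not compared the methods on experimental data.

## Appendix

### S1

In this section we prove two inequalities. The first is from [11], and we obtain the second by the same method.

**Lemma 1** *If $x_1\ge\dots\ge x_k>0$, then*
$$\sum_i x_i+\sum_{i<j}\frac{2x_ix_j}{x_i+x_j}\le\frac\pi2\sum_i ix_i,\tag{1}$$
$$\sum_i x_i+\sum_{i<j}\Big(2x_j-\frac{x_j^2}{x_i}\Big)\le\frac53\sum_i ix_i.\tag{2}$$

*Proof* We use the following form of Hilbert's inequality [14, Theorem 319]. If $K\ge0$ is symmetric and homogeneous of degree $-1$ on $(0,\infty)^2$, then for $s\ge0$
$$\iint K(y,z)s(y)s(z)\,dy\,dz\le\kappa\int s(y)^2dy,\qquad \kappa=\int_0^\infty K(1,z)z^{-1/2}dz .$$
Taking $s(y)=|\{i:x_i>y\}|$ gives
$$\sum_{i,j}\int_0^{x_i}\!\!\int_0^{x_j}K\le\kappa\sum_i(2i-1)x_i .$$

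For $K=2yz/(y+z)^3$, the double integral is $x_ix_j/(x_i+x_j)$ and $\kappa=\pi/4$. Since $\pi/4>1/2$, this gives (1).

For $K=2\min(y,z)/\max(y,z)^2$, the double integral is $3x_j-x_j^2/x_i$ when $i\le j$, and $\kappa=8/3$. Subtracting $\sum_{i,j}\min(x_i,x_j)=\sum_i(2i-1)x_i$ from both sides gives
$$\sum_ix_i+2\sum_{i<j}\Big(2x_j-\frac{x_j^2}{x_i}\Big)\le\frac53\sum_i(2i-1)x_i,$$
which implies (2). □

### S2

In this section we prove Theorems 1 and 2. Number the vertices so that $p_1\ge\dots\ge p_n$. Let $T_v$ be the index of the first sample containing $v$, with $T_v=\infty$ if $p_v=0$. Let $\sigma$ be the ranking by increasing $T_v$, with ties ordered as in $\tau$.

**Connectors.** We claim that for every $v$ with $p_v>0$,
$$\tau(v)\le\sigma(v)+\delta m\Big\lfloor\frac{\sigma(v)-1}m\Big\rfloor.\tag{3}$$
A vertex preceding $v$ in $\tau$ either precedes it in $\sigma$ or is a connector added in a round $t\le T_v$. A seeded module needs no connectors, so (3) holds in that case.

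Otherwise, suppose that $k$ of the rounds $t\le T_v$ add connectors, at most $D-1$ each. In each of these rounds, and in round 1, at least $m$ vertices appear in a sample for the first time. At least $k$ of these $k+1$ rounds come strictly before $T_v$. Hence $\sigma(v)>km$, and (3) follows.

**Inverted pairs.** Summing over pairs gives
$$C(\sigma)-C^*\le Y:=\sum_{i<j}(p_i-p_j)\,\mathbf 1[T_j\le T_i].$$
Terms with $p_j=0$ vanish, and we omit them below. Put
$$p_{ij}=P(i,j\in\mathcal M),\qquad u_{ij}=p_i+p_j-p_{ij}\ge\max(p_i,p_j).$$
Considering the first sample that meets $\{i,j\}$, we get
$$P(T_i=T_j)=\frac{p_{ij}}{u_{ij}},\qquad P(T_j\le T_i)=\frac{p_j}{u_{ij}}=\frac{p_j}{p_i+p_j}\Big(1+\frac{p_{ij}}{u_{ij}}\Big).\tag{4}$$

*Proof of Theorem 2* We have $C^*=\sum_ip_i+\sum_{i<j}p_j$, and $P(T_j\le T_i)\le p_j/p_i$ by (4). So $\mathbb E\,C(\sigma)$ is at most the left side of (2) for the positive probabilities, and hence at most $\frac53C^*$. By (3), $C(\tau)\le(1+\delta)C(\sigma)$. □

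*Proof of Theorem 1* Since $\sum_vp_v=m$, every ranking $\rho$ satisfies
$$L(\rho)=\sum_{\rho(v)\le m}(m-\rho(v))(1-p_v)+\sum_{\rho(v)>m}(\rho(v)-m)p_v.\tag{5}$$
Let $L_1$ and $L_2$ be the two sums for the sorted ranking, so that $L^*=L_1+L_2$.

Let $X$ be the number of module vertices outside $\{1,\dots,m\}$. It is also the number of non-module vertices in $\{1,\dots,m\}$, so
$$\mathbb EX=f=\sum_{i\le m}(1-p_i)=\sum_{i>m}p_i .$$
Each of these two groups occupies $X$ distinct positions, which gives
$$L_1\ge\tfrac12\mathbb E[X(X-1)],\qquad L_2\ge\tfrac12\mathbb E[X(X+1)].\tag{6}$$
Thus $f^2\le\mathbb EX^2\le L^*$. Together with $f\le m$, this proves the bound on $\varphi$.

We split $\mathbb EY$ into three parts.

- *Pairs with $i<j\le m$.* They contribute at most
$$\sum_{i<j\le m}(p_i-p_j)=\sum_{j\le m}(2j-m-1)(1-p_j)=(m-1)f-2L_1 .$$

- *Pairs with $i\le m<j$.* Each contributes at most $(p_i-p_j)p_j/p_i\le p_j$, for a total of at most $mf$.

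- *Pairs with $m<i<j$.* Expand the last expression in (4) into two terms. Applying (1) to $p_{m+1},p_{m+2},\dots$, we see that the first term contributes
$$\sum_{m<i<j}\Big(\frac{2p_ip_j}{p_i+p_j}-p_j\Big)\le\Big(\frac\pi2L_2-f\Big)-(L_2-f)=\Big(\frac\pi2-1\Big)L_2 .$$
For the second term, use $8p_j(p_i-p_j)\le(p_i+p_j)^2$ and (6). It contributes at most
$$\frac18\sum_{m<i<j}(p_i+p_j)\frac{p_{ij}}{u_{ij}}\le\frac14\sum_{m<i<j}p_{ij}=\frac18\mathbb E[X(X-1)]\le\frac{L_1}4 .$$

Adding the three parts gives
$$L^*+\mathbb EY\le\frac\pi2L^*+2mf.\tag{7}$$

The first $m$ vertices of $\sigma$ form $S_1$, and the floor in (3) vanishes on them. For the other vertices it is at most $1+(\sigma(v)-m)/m$. Using (5) for $\sigma$, we obtain
$$L(\tau)\le(1+\delta)L(\sigma)+\delta m\,p(V\setminus S_1)\le Z,$$
where
$$Z=(1+\delta)(L^*+Y)+\delta m\,p(V\setminus S_1).$$
Moreover, $\mathbb E\,p(V\setminus S_1)=\sum_vp_v(1-p_v)\le2f$. With (7) this gives
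$$\mathbb EZ\le(1+\delta)\frac\pi2L^*+(2+4\delta)mf .$$
Dividing by $m(n-m)$ proves the main bound.

For the deterministic version we use the method of conditional expectations. Given $S_1,\dots,S_t$ with $t\ge1$, the indicator in a term of $Y$ is known if one of its two vertices has appeared. Otherwise its mean is $p_j/u_{ij}$. So the conditional expectation of $Z$ can be computed in polynomial time.

This expectation is the average of its values over the possible next samples, and a sample with no new vertex leaves it unchanged. While some vertex of positive probability has not appeared, we can therefore choose a sample that contains a new vertex and does not increase the expectation. After at most $n$ such choices $Z$ is determined and is at most $\mathbb EZ$. □

### S3

In this section we prove a lemma that gives both lower bounds of Theorem 3. The instances will consist of layers. In each chain of layers the probability doubles from one layer to the next, and covering part of a layer requires covering part of the previous one.

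Let $\psi:[0,\infty]\to[0,1]$ and $g:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\psi(0)=0$, $\psi(\infty)=1$ and $g(\psi(x))=\psi(2x)$. Define
$$h(b,t)=b^{-1/2}\psi(bt)+b^{1/2}(1-\psi(bt)),$$
$$F(x)=\inf_{t\in[0,\infty]}\sum_{j\in\mathbb Z}h(2^{x+j},t),\qquad A=\int_0^1F(x)\,dx .$$
The sum is infinite at $t=0$ and at $t=\infty$.

**Lemma 2** *For positive integers $K,J$, put $q_i=2^{i/K}$ for $0\le i<KJ$. Suppose that for all $K,J$ a class contains a sequence of instances, indexed by $N\to\infty$, with numbers $\nu=\nu(N)\to\infty$ and disjoint vertex sets $V_i$ such that:*

*(a) $|V_i|=(1+o(1))\,\nu q_i^{-1/2}$;*

*(b) apart from $o(\nu)$ vertices of total probability $o(\nu/N)$, every vertex lies in some $V_i$ and has probability $(1+o(1))q_i/N$;*

*(c) for every connected set $S$, the fractions $z_i=|S\cap V_i|/|V_i|$ satisfy $z_{i+K}\le g(z_i)+o(1)$.*

*Here the $o(1)$ terms are uniform in the vertex and in $S$. Then the price of the class is at least $(A\ln2/4)^2$.*

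*Proof* Fix $K$ and $J$. We have $m=O(\nu/N)$, so both $m^2$ and $mf$ are $o(\nu^2/N)$. It therefore suffices to compare the values of $C$ on the scale $\nu^2/N$.

*The sorted ranking.* From $C^*=\frac12\sum_{u,v}\min(p_u,p_v)+\frac m2$ we get
$$\lim_{N\to\infty}\frac{N}{\nu^2}C^*=\frac12\sum_{i,i'}2^{-|i-i'|/(2K)}\le\frac{KJ}2\coth\frac{\ln2}{4K}.\tag{8}$$

*A connected prefix.* Take any connectivity preserving ranking of each instance. Let $R_N(s)$ be $N/\nu$ times the total probability outside its first $\lfloor s\nu\rfloor$ vertices. Then
$$\frac N{\nu^2}C=\int_0^\infty R_N(s)\,ds .$$
Put $R(s)=\liminf_NR_N(s)$. Fix $s$, and pass to a subsequence that attains this limit and along which the fractions $z_i$ of the prefix converge. The limits satisfy $z_{i+K}\le g(z_i)$, and for every $\lambda>0$,
$$R(s)+\lambda s\ge\sum_iq_i^{-1/2}\big(\lambda z_i+q_i(1-z_i)\big).\tag{9}$$

Let $H\ge0$ be an integer, and suppose that
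$$2^{H+1}\le\lambda\le2^{J-H-2}.\tag{10}$$
Consider one residue class of indices modulo $K$. Let $k$ be its smallest index with $q_k\ge\lambda$, and let $t\in[0,\infty]$ be minimal with $\psi(q_kt)=z_k$.

For $i\ge k$ in the class, iterating $g$ gives $z_i\le\psi(q_it)$. For $i<k$ in the class we have $z_i\ge\psi(q_it)$. Indeed, otherwise $z_i=\psi(q_it')$ for some $t'<t$. Iterating $g$ would then give $z_k\le\psi(q_kt')\le\psi(q_kt)=z_k$, contrary to the minimality of $t$.

The $i$-th summand in (9) is nonincreasing in $z_i$ for $i\ge k$ and increasing for $i<k$. So it is at least its value at $z_i=\psi(q_it)$, which is $\sqrt\lambda\,h(q_i/\lambda,\lambda t)$.

By (10), the class of residue $c$ therefore contributes at least $\sqrt\lambda\,F_H(x_c)$. Here $x_c$ is the fractional part of $c/K-\log_2\lambda$, and
$$F_H(x)=\min_{t\in[0,\infty]}\sum_{|j|\le H}h(2^{x+j},t).$$

*Passing to the limit.* The functions $F_H$ are continuous on $[0,1]$. By compactness of $[0,\infty]$, they increase to $F$ pointwise. Given $0<A'<A$, choose $H$ with $\int_0^1F_H>A'$. The points $x_c$ are equally spaced, so for all large $K$ we have $\sum_cF_H(x_c)\ge KA'$ for every $\lambda$. Thus (9) gives
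$$R(s)\ge KA'\sqrt\lambda-\lambda s .$$

Taking $\lambda=(KA'/(2s))^2$ yields $R(s)\ge(KA')^2/(4s)$. By (10), this is valid on an interval of $s$ of logarithmic length $(J-2H-3)(\ln2)/2$. Fatou's lemma gives
$$\liminf_{N\to\infty}\frac N{\nu^2}C\ge\frac{(KA')^2(J-2H-3)\ln2}8 .$$
Divide by (8), and let $J\to\infty$, then $K\to\infty$, then $A'\to A$. □

### S4

In this section we prove the directed lower bound. We use $\psi(x)=1-e^{-x}$ and $g(z)=1-(1-z)^2$.

**Construction.** For each $c=0,\dots,K-1$, take a separate alphabet of $N_c=\lceil N/q_c\rceil$ letters. For $0\le j<J$ and $i=c+jK$, represent every word $x$ of length $2^j$ over this alphabet by a directed path $P_x$ with $\ell_i$ vertices. Let $V_i$ be the union of these paths. The choice
$$\nu=N^{2^J+1},\qquad \ell_i=\big\lceil\nu q_i^{-1/2}N_c^{-2^j}\big\rceil$$
gives (a).

Add an arc from the seed $r$ to the start of $P_x$ for each one-letter word $x$. For each word $yy'$ with halves $y$ and $y'$, add arcs from the ends of $P_y$ and $P_{y'}$ to the start of $P_{yy'}$.

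To generate $\mathcal M$, choose one letter uniformly from each alphabet. Take $r$ and all paths whose words contain a chosen letter. This set is connected, because a word containing a letter has a half containing it. Its order is constant by symmetry.

The vertices of $P_x$ have probability at most $2^j/N_c$, with equality unless $x$ repeats a letter. Only a fraction $O(1/N)$ of the words repeat a letter, so (b) holds.

A connected set that meets $P_{yy'}$ contains all of $P_y$ or all of $P_{y'}$. It contains at most a fraction $z_i$ of the paths in $V_i$ entirely. Hence $1-z_{i+K}\ge(1-z_i)^2$, which gives (c).

**The constant.** For $0<t<\infty$, put $u_j=2^{x+j}t$. Then
$$\sum_jh(2^{x+j},t)=t^{1/2}\sum_ju_j^{-1/2}(1-e^{-u_j})+t^{-1/2}\sum_ju_j^{1/2}e^{-u_j}.$$
The two sums on the right are continuous 1-periodic functions of $x+\log_2t$. Their Fourier coefficients are, respectively,
$$-\frac{\Gamma(-\frac12-\mathrm iy_k)}{\ln2}\quad\text{and}\quad\frac{\Gamma(\frac12-\mathrm iy_k)}{\ln2},\qquad y_k=\frac{2\pi k}{\ln2},\quad k\in\mathbb Z .$$
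In particular, their means are $2\sqrt\pi/\ln2$ and $\sqrt\pi/\ln2$.

We have $|\Gamma(\frac12+\mathrm iy)|^2=\pi/\cosh\pi y$ and $|\Gamma(-\frac12+\mathrm iy)|\le2|\Gamma(\frac12+\mathrm iy)|$. So each sum differs from its mean by a relative amount of at most
$$\eta=2\sqrt2\sum_{k\ge1}e^{-\pi^2k/\ln2}<2\cdot10^{-6}.$$
The inequality of arithmetic and geometric means now gives $F(x)\ge2(1-\eta)\sqrt{2\pi}/\ln2$. By Lemma 2 the price is at least
$$(1-\eta)^2\frac\pi2>\frac\pi2-10^{-5}.\qquad\square$$

### S5

In this section we prove the undirected lower bound. We use $\psi(x)=\min(1,x)$ and $g(z)=\min(1,2z)$. The graphs are variants of the recursive diamond graphs used for online Steiner trees [15].

**Construction.** We define two-terminal graphs $B_i$ for $0\le i<KJ$. The graph $B_i$ has $N$ *own segments* in series, each a path with $\ell_i$ inner vertices. For $i<K$, consecutive segments share an endpoint. For $i\ge K$, consecutive segments are linked by a *joint*, which consists of two copies of $B_{i-K}$ in parallel.

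For each $c=0,\dots,K-1$, put $i=c+(J-1)K$ and form a block of $Q_c=\lceil N/q_i\rceil$ parallel copies of $B_i$. The graph $G$ is the series composition of these $K$ blocks, with terminals $r$ and $r'$.

Let $V_i$ consist of the inner vertices of the own segments of all copies of $B_i$. There are $O(N^{J+1})$ segments in total. So with $\nu=N^{J+3}$ we can choose the $\ell_i$ to satisfy (a), and the segment endpoints are negligible in (b).

All simple paths from $r$ to $r'$ have the same number of vertices, which we take as $m$. Give $r$ and $r'$ the $p$-value 0 and all other vertices the $p$-value 1. The BUM posterior is then uniform on these paths. For $i=c+jK$, a vertex of $V_i$ has probability
$$\frac{2^{-(J-1-j)}}{Q_c}=(1+o(1))\frac{q_i}N,$$
so (b) holds.

To check (c), let $S$ be connected and let $B$ be a copy of $B_{i+K}$. Since $B$ meets the rest of $G$ only at its two terminals, $S\cap B$ has at most two components.

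Suppose that $S$ meets the interiors of $k$ own segments of $B$. A component that meets $k'$ of them crosses at least $k'-1$ joints, and no joint is crossed by both components. So at least $k-2$ joints are crossed. In each of them, $S$ contains all own segments of one copy of $B_i$.

There are fewer than $2N$ copies of $B_i$ in $B$. Hence $S$ contains at least a fraction $(k-2)/(2N)$ of $V_i\cap B$, and at most a fraction $k/N$ of $V_{i+K}\cap B$. Averaging over $B$ gives $z_{i+K}\le2z_i+2/N$, and (c) follows.

**The constant.** The sum defining $F(x)$ is piecewise linear in $t$, with breakpoints $t=1/u$ for $u\in2^{x+\mathbb Z}$. At such a point it equals $\alpha u^{-1/2}+\beta u^{1/2}$, where
$$\alpha=\sum_{j\in\mathbb Z}2^{-|j|/2}=3+2\sqrt2,\qquad\beta=\sum_{j\ge1}\big(2^{-j/2}-2^{-3j/2}\big)=\frac{6+5\sqrt2}7 .$$
This value is $2\sqrt{\alpha\beta}\cosh(y/2)$ with $y=\ln(u\beta/\alpha)$. The best breakpoint has $|y|\le(\ln2)/2$, and its $y$ is uniform on this interval when $x$ is uniform on $[0,1]$. Therefore
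$$A=\frac{8\sqrt{\alpha\beta}}{\ln2}\sinh\frac{\ln2}4 .$$
Since $4\sinh^2\frac{\ln2}4=(3-2\sqrt2)/\sqrt2$, Lemma 2 gives a price of at least
$$4\alpha\beta\sinh^2\frac{\ln2}4=\frac\beta{\sqrt2}=\frac{5+3\sqrt2}7.\qquad\square$$

### S6

In this section we prove Propositions 1 and 2. In both proofs $a=1/2$, so a $p$-value $z^{-2}$ contributes a factor $z$ to the posterior weight.

*Proof of Proposition 1* We use the graph from the reduction in [3], with new probabilities. Exact cover by 3-sets is NP-complete even with $s=3k$ elements and $s$ triples, each element lying in exactly three triples [16].

Join a vertex $r$ to every triple, and join every triple to its elements. Give $r$ the $p$-value 0, the triples the $p$-value 1, and the elements the $p$-value $z^{-2}$ with $z=2s$.

Besides $r$, a module of order 4 contains one triple and two elements, two triples and one element, or three triples. Counting these types, the total weight of the modules containing a given element is
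$$6z^2+(3s-6)z,$$
and that of the modules containing a given triple is
$$3z^2+(6s-12)z+\binom{s-1}2 .$$
The first number exceeds the second by $6s^2+12s-\binom{s-1}2>0$. So all elements have one probability $p_{\rm el}$, all triples have one probability $p_{\rm tr}$, and $1>p_{\rm el}>p_{\rm tr}$.

A connected prefix of length $t\ge1$ with $j$ triples satisfies $t\le4j+1$ and $t\le j+3k+1$. Hence
$$j\ge j_t:=\max\{\lceil(t-1)/4\rceil,\ t-3k-1\}.$$
Its total probability is therefore at most
$$\mu_t=1+j_tp_{\rm tr}+(t-1-j_t)p_{\rm el},$$
with equality only if it contains $r$ and exactly $j_t$ triples. Consequently $C\ge4+\sum_{t=1}^{n-1}(4-\mu_t)$.

If there is an exact cover, equality is attained by listing $r$, then each triple of the cover followed by its elements, then the other triples. Conversely, equality forces the connected prefix of length $4k+1$ to contain all $3k$ elements and only $k$ triples. These triples form an exact cover. □

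*Proof of Proposition 2* Let $b\ge3$. Take two hubs $r$ and $r'$ with $b$ leaves each, and join them by a path with inner vertices $y_1,\dots,y_b$. For each $y_i$, add four *shortcuts*, each adjacent to $r$, $r'$ and $y_i$. Then $n=7b+2$ and $D=4$.

Let $m=2b+4$. Give the hubs and leaves the $p$-value 0, the shortcuts the $p$-value 1, and the $y_i$ the $p$-value $(5b)^{-2}$.

Besides the hubs and leaves, a module contains either two shortcuts, or one shortcut together with $y_1$, $y_b$ or the $y_i$ adjacent to it. The modules containing a given shortcut have total weight at most $15b+(4b-1)$. Those containing a given $y_i$ have total weight at least $20b$. So every shortcut is less probable than every other vertex.

Deleting a shortcut leaves the graph connected. The heuristic therefore removes all shortcuts first, and its ranking begins with a connectivity preserving ranking of the remaining tree.

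In that ranking, the $b$ leaves of the later hub come after all the $y_i$. These leaves always belong to the module, while at most one $y_i$ does. So the error is at least
$$\frac{b(b-1)}{(2b+4)(5b-2)}=\frac1{10}-o(1).$$

In the sorted ranking only two module vertices can follow a non-module vertex. Hence $\varepsilon^*\le2/m$ and $f\le2$, and Theorem 1 gives $\mathbb E\,\varepsilon(\tau)=O(1/n)$. □
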